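# Proximal gradient methods beyond monotony: a short proof of stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient method with an averaged nonmonotone line search, applied to the sum of a continuously differentiable function and a lower semicontinuous, prox-bounded one. De Marchi proved that its accumulation points are M-stationary and attain the limit of the objective values, provided that the gradient is locally Lipschitz continuous or the nonsmooth term is continuous on its domain. We give a short, self-contained proof that inspects the line search at a fixed stepsize scale and reads both conclusions off one inequality. It uses no subdifferential calculus, no convergence of residuals and no lower bound on the stepsizes. Neither of the two additional hypotheses is needed, and the accumulation points turn out to be Fréchet stationary.

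**Keywords.** Nonsmooth nonconvex optimization · Proximal gradient method · Nonmonotone line search · Fréchet stationarity.

**AMS MSC.** 49J52 · 65K05 · 90C26.

## 1 Introduction

This paper concerns the composite problem

$$
\operatorname*{minimize}_{x\in\mathbb X}\quad \varphi(x):=f(x)+g(x) \tag{P}
$$

on a Euclidean space $\mathbb X$, where $f\colon\mathbb X\to\mathbb R$ is continuously differentiable and $g\colon\mathbb X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous (lsc). No convexity is assumed.

Without a Lipschitz constant for $\nabla f$, a proximal gradient (PG) method typically finds its stepsizes by backtracking. De Marchi [1] analyzed a nonmonotone version in which each tentative point is tested against an average of past objective values, as proposed by Zhang and Hager [11]. His main result [1, Thm 4.6] assumes that $g$ is proper and prox-bounded, that $\varphi$ is bounded below, and that one of the following holds:

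- (i) $g$ is continuous relative to its domain;
- (ii) $\nabla f$ is locally Lipschitz continuous.

It states that every accumulation point $x^\star$ of the iterates $x^k$ is M-stationary and satisfies $\varphi(x^\star)=\lim_k\varphi(x^k)$. Our aim is a simpler proof of this theorem.

### 1.1 Related Work

The proof in [1] adapts that of Kanzow and Mehlitz [4] for the monotone method. After a descent estimate, it has five stages.

1. If the accepted stepsizes vanish, the last rejected points converge to $x^\star$ and their fixed-point residuals vanish.
2. A comparison of two proximal subproblems transfers this to the residuals of the accepted points.
3. Under (ii), the stepsizes are bounded away from zero along convergent subsequences.
4. Along such subsequences $g(x^k)\to g(x^\star)$, by one argument under (i) and another under (ii).
5. One passes to the limit in the subdifferential optimality condition of the subproblem.

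Later analyses work under (ii). Kanzow and Lehmann [3] build on the theorem to obtain convergence of the whole sequence, and Jia and Wang [2] extend it to the max-type line search. Yagishita and Ito [10] obtain Fréchet stationarity and allow general proximal terms, while Kume and Yamada [5] obtain proximal stationarity. The proof of [10, Thm 2.1] passes to the limit in the minimizing property of the iterates, tested against a fixed point; see also Pauwels [7] for globally Lipschitz gradients. We use this device as well. In [10] it rests on stage 3, so it does not cover case (i).

Closest to our argument is the work of Olikier and Waldspurger [6], who prove Fréchet (Bouligand) stationarity for a merely continuous gradient when $g$ is the indicator of a closed set. The idea of examining a window of stepsizes that is independent of the iteration, and that backtracking cannot skip, appears in [6, §5.1]. There it is combined with estimates for tangent vectors and projections. Since the objective is then continuous on the feasible set, the difficulty of stage 4 does not arise.

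### 1.2 Contribution

We use such a window to bound the *optimal value* of the proximal subproblem from below. Values are easier to handle than subgradients: we can pass to the limit while $g$ is evaluated at one fixed point, so its discontinuities play no role.

- We prove [1, Thm 4.6] in full, with one argument for both cases (Theorem 4.3). We keep the descent estimate (Lemma 4.1) and the first-order expansion underlying stage 1 (Lemma 4.2). Stages 2–5 are replaced by the inequality (4.3) and two substitutions into it.
- The argument uses neither (i) nor (ii), and it yields Fréchet stationarity. To our knowledge, even M-stationarity had not been established in this generality.

### Outline

Section 2 fixes notation and Section 3 states the method. The proof is in Section 4 and relies on no result from the papers above. Section 5 concludes.

## 2 Preliminaries

We write $\operatorname{dom} g:=\{x\mid g(x)<\infty\}$ and call $g$ *proper* if this set is nonempty. A proper $g$ is *prox-bounded* if there is $c_0>0$ such that

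$$
g(z)\ge -c_0(1+\|z\|^2)\qquad\text{for all } z\in\mathbb X. \tag{2.1}
$$

Convergence along an infinite index set $K$ is denoted by $\to_K$.

Linearizing $f$ at $x$ gives the model

$$
\ell(y;x):=f(x)+\langle\nabla f(x),y-x\rangle+g(y).
$$

It satisfies $\ell(x;x)=\varphi(x)$, and it is continuous in $x$ for each fixed $y\in\operatorname{dom}g$. The PG subproblem with stepsize $\gamma>0$ is

$$
\varphi_\gamma(x):=\inf_{y\in\mathbb X}\Big\{\ell(y;x)+\frac1{2\gamma}\|y-x\|^2\Big\}. \tag{2.2}
$$

Its set of minimizers is $\operatorname T_\gamma(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))\subseteq\operatorname{dom}g$. The function $\varphi_\gamma$ is known as the forward-backward envelope, see [9]; we need only its definition.

### 2.1 Stationarity Concepts

A point $x^\star\in\operatorname{dom}g$ is *Fréchet stationary* for (P) if

$$
\liminf_{y\to x^\star,\ y\ne x^\star}\frac{\varphi(y)-\varphi(x^\star)}{\|y-x^\star\|}\ge0, \tag{2.3}
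$$

that is, if $0$ lies in the regular subdifferential $\hat\partial\varphi(x^\star)$. It is *M-stationary* if $0$ lies in the limiting subdifferential $\partial\varphi(x^\star)$. The latter consists of all limits of vectors $v^j\in\hat\partial\varphi(y^j)$ with $y^j\to x^\star$ and $\varphi(y^j)\to\varphi(x^\star)$ [8, Def. 8.3]. Taking constant sequences shows that Fréchet stationarity implies M-stationarity. The converse fails, for example for $x\mapsto\min\{x,0\}$ at the origin.

## 3 Methods

We consider the method of [1, Alg. 3.1], with all its freedom in the choice of parameters.

> **Algorithm 3.1.** Fix $x^0\in\operatorname{dom}g$, $p_{\min}\in(0,1]$ and
> $$0<\gamma_{\min}\le\gamma_{\max}<\infty,\qquad 0<\alpha_{\min}\le\alpha_{\max}<1,\qquad 0<\beta_{\min}\le\beta_{\max}<1.$$
> Set $\Phi_0:=\varphi(x^0)$. For $k=1,2,\dots$:
>
> 1. Choose $\gamma\in[\gamma_{\min},\gamma_{\max}]$.
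> 2. Compute $z\in\operatorname T_\gamma(x^{k-1})$. Choose $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and $\beta\in[\beta_{\min},\beta_{\max}]$.
> 3. If $\varphi(z)+\frac{1-\alpha}{2\gamma}\|z-x^{k-1}\|^2>\Phi_{k-1}$, replace $\gamma$ by $\beta\gamma$ and return to Step 2.
> 4. Set $x^k:=z$ and $\gamma_k:=\gamma$. Choose $p_k\in[p_{\min},1]$ and set $\Phi_k:=(1-p_k)\Phi_{k-1}+p_k\varphi(x^k)$.

Each pair $(\gamma,z)$ produced at Step 2 is called a *trial* of iteration $k$. It is *rejected* if the inequality at Step 3 holds, and *accepted* otherwise.

As in [1], statements about accumulation points refer to runs that generate an infinite sequence $\{x^k\}$, so that each iteration has finitely many trials; Remark 4.4 treats an endless line search. The formulation in [1] also contains a termination test. We omit it, since it has no effect on an infinite run.

## 4 Convergence Analysis

Throughout this section we work under the blanket assumptions of [1].

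> **(A1)** $f$ is continuously differentiable.
>
> **(A2)** $g$ is proper, lsc and prox-bounded.
>
> **(A3)** $\inf\varphi>-\infty$.

We begin with the usual consequences of the acceptance test, cf. [1, Lemmas 4.2 and 4.3].

> **Lemma 4.1 (Descent).** Let $\{x^k\}$ be generated by Algorithm 3.1. Then $\{\Phi_k\}$ is nonincreasing with a finite limit $\varphi_\star$. Moreover, $\varphi(x^k)\to\varphi_\star$ and $x^k-x^{k-1}\to0$.

*Proof.* Steps 3 and 4 give

$$
0\le\frac{1-\alpha_{\max}}{2\gamma_{\max}}\|x^k-x^{k-1}\|^2\le\Phi_{k-1}-\varphi(x^k)=\frac{\Phi_{k-1}-\Phi_k}{p_k}.
$$

Thus $\{\Phi_k\}$ is nonincreasing. Its terms are convex combinations of values of $\varphi$, so it has a finite limit by (A3). Since $p_k\ge p_{\min}$, the right-hand side tends to zero, which proves the other two claims. ∎

If $\nabla f$ is $L$-Lipschitz continuous, the next inequality is classical and holds with $\eta=0$ for $\gamma\le\alpha/L$; see [9]. For a merely continuous gradient it holds up to an error $o(\gamma)$.

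> **Lemma 4.2 (Small stepsizes).** Let $S\subset\mathbb X$ be a bounded set on which $g$ is bounded above, and let $\alpha,\eta>0$. There is $\bar\gamma>0$ such that
> $$\varphi(z)+\frac{1-\alpha}{2\gamma}\|z-x\|^2\le\varphi_\gamma(x)+\eta^2\gamma \tag{4.1}$$
> for all $x\in S$, $\gamma\in(0,\bar\gamma]$ and $z\in\operatorname T_\gamma(x)$.

*Proof.* Put $d:=\|z-x\|$. Comparing the minimizer $z$ with $y=x$ in (2.2) gives

$$
\frac{d^2}{2\gamma}\le g(x)-g(z)-\langle\nabla f(x),z-x\rangle\le c\,(1+d^2).
$$

Here $c>0$ can be chosen independently of $x$, $\gamma$ and $z$, by (2.1) and because $g(x)$, $\|x\|$ and $\|\nabla f(x)\|$ are bounded above on $S$. Hence $d^2\le4c\gamma$ whenever $\gamma\le1/(4c)$.

As $\nabla f$ is uniformly continuous on bounded sets, there is therefore $\bar\gamma>0$, independent of $x$ and $z$, such that $\gamma\le\bar\gamma$ implies $\|\nabla f(\xi)-\nabla f(x)\|\le\sqrt{2\alpha}\,\eta$ for all $\xi$ on the segment $[x,z]$. For such $\gamma$, the mean value theorem and Young's inequality give

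$$
\varphi(z)-\ell(z;x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\sqrt{2\alpha}\,\eta\,d\le\frac{\alpha d^2}{2\gamma}+\eta^2\gamma .
$$

Since $\ell(z;x)=\varphi_\gamma(x)-d^2/(2\gamma)$, this is (4.1). ∎

We now prove the main result, which contains both cases of [1, Thm 4.6].

> **Theorem 4.3.** Suppose that (A1)–(A3) hold. Let $\{x^k\}$ be generated by Algorithm 3.1, and let $\varphi_\star$ be as in Lemma 4.1. Then every accumulation point $x^\star$ of $\{x^k\}$ satisfies $\varphi(x^\star)=\varphi_\star$ and is Fréchet stationary, hence M-stationary, for (P).

*Proof.* Let $x^k\to_Kx^\star$, with $0\notin K$. By Lemma 4.1 and lower semicontinuity, $\varphi(x^\star)\le\varphi_\star$. Lemma 4.1 also gives $x^{k-1}\to_Kx^\star$, and so

$$
\ell(x^k;x^{k-1})=\varphi(x^k)+f(x^{k-1})-f(x^k)+\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle\to_K\varphi_\star . \tag{4.2}
$$

The set $S:=\{x^{k-1}\mid k\in K\}$ is bounded, and $g=\varphi-f$ is bounded on it. Fix $\eta>0$, take $\bar\gamma$ from Lemma 4.2 with $\alpha=\alpha_{\min}$, and put $\bar t:=\min\{\gamma_{\min},\beta_{\min}\bar\gamma\}$. We claim that

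$$
\varphi_\star\le\ell(y;x^\star)+\frac{\|y-x^\star\|^2}{2t}+\frac{\eta^2t}{\beta_{\min}}
\qquad\text{for all } y\in\operatorname{dom}g,\ t\in(0,\bar t\,]. \tag{4.3}
$$

Fix such $y$ and $t$. For $k\in K$, let $(\gamma,z)$ be the *last trial of iteration $k$ with $\gamma\ge t$*. It exists because the first stepsize is at least $\gamma_{\min}\ge t$.

- If this trial is accepted, then $z=x^k$, so $\ell(x^k;x^{k-1})\le\varphi_\gamma(x^{k-1})$.
- If it is rejected, then the next stepsize is below $t$, so $\gamma<t/\beta_{\min}\le\bar\gamma$. Step 3 and (4.1) give
$$
\varphi_\star\le\Phi_{k-1}<\varphi(z)+\frac{1-\alpha_{\min}}{2\gamma}\|z-x^{k-1}\|^2\le\varphi_\gamma(x^{k-1})+\frac{\eta^2t}{\beta_{\min}} .
$$

In either case, by (2.2) and $\gamma\ge t$,

$$
\min\Big\{\ell(x^k;x^{k-1}),\ \varphi_\star-\frac{\eta^2t}{\beta_{\min}}\Big\}
\le\varphi_\gamma(x^{k-1})
\le\ell(y;x^{k-1})+\frac{\|y-x^{k-1}\|^2}{2t}.
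$$

Letting $k\to_K\infty$ in the outer terms and using (4.2) proves (4.3).

Taking $y=x^\star$ and $t\downarrow0$ in (4.3) gives $\varphi_\star\le\varphi(x^\star)$. Hence $\varphi(x^\star)=\varphi_\star$.

Taking instead $t=\|y-x^\star\|/\eta$, for $y\in\operatorname{dom}g$ with $0<\|y-x^\star\|\le\eta\bar t$, gives

$$
\frac{\ell(y;x^\star)-\varphi(x^\star)}{\|y-x^\star\|}\ge-\Big(\frac12+\frac1{\beta_{\min}}\Big)\eta .
$$

By differentiability of $f$, we have $\varphi(y)=\ell(y;x^\star)+o(\|y-x^\star\|)$ on $\operatorname{dom}g$, and $\varphi=\infty$ elsewhere. Since $\eta>0$ was arbitrary, (2.3) follows. ∎

This completes the proof of the main theorem. The same argument also explains when the line search can fail to stop.

**Remark 4.4.** Suppose that iteration $k$ produces infinitely many trials, all rejected. Then $x^{k-1}$ is already Fréchet stationary. Indeed, $\varphi(x^{k-1})\le\Phi_{k-1}$: this is an equality for $k=1$, and otherwise $\Phi_{k-1}$ is a convex combination of $\varphi(x^{k-1})$ and $\Phi_{k-2}\ge\varphi(x^{k-1})$. The trial stepsizes tend to zero, so a last one with $\gamma\ge t$ still exists. The rejected case above, with $S=\{x^{k-1}\}$, then gives (4.3) with $x^{k-1}$ and $\varphi(x^{k-1})$ in place of $x^\star$ and $\varphi_\star$. The final substitution applies unchanged.

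## 5 Conclusions

Stationarity of accumulation points and convergence of the objective values to $\varphi(x^\star)$ both follow from (4.3). That inequality comes from fixing a stepsize scale, letting the iteration index grow, and only then shrinking the scale. With the limits taken in this order, it does not matter how small the accepted stepsizes become, which is why hypotheses (i) and (ii) can be dropped.

The averaging rule enters Theorem 4.3 only through Lemma 4.1, so the proof applies to any other merit sequence for which the conclusions of that lemma hold. It does use that each line search starts from a stepsize of at least $\gamma_{\min}$ and that the subproblems are solved globally, as [1] also requires.
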